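\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[title]{appendix}

\newcommand{\vep}{\varepsilon}
\newcommand{\vphi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\M}{\mathsf{M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Recurrent Rendezvous Using Drive-Based Motivation:\\ Staggered Agents Meet, Identical Agents Need Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson and Reverdy proposed a smooth controller intended to make mobile agents alternate forever between visiting their own sites and meeting one another. We prove that it does so, to any prescribed precision and from almost every initial state, for any number of agents with distinct sites in a bounded convex workspace and any strongly connected communication graph. The conditions are that decisions are fast, communication noise is small, and the value rates are slow and geometrically staggered in a suitable order. Staggering cannot simply be omitted: from an open set of initial states, four identical agents in $\R^3$ can take turns forever without meeting. Three agents on an equilateral triangle, with complete noise-free communication, form a borderline case. With slow values and fast enough decisions, they meet to any prescribed precision from almost every initial state for each fixed ratio of value rates other than $1:1:1$ and $1:1:2$. For equal rates we obtain a precision of one quarter of the circumradius.
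\end{abstract}

\section{Introduction}

Imagine several rangers, each responsible for one lookout, who must also gather from time to time. They have no schedule. A ranger walks toward the others when she has been alone too long, and walks back when her lookout has been neglected too long. Each of them may alternate between these duties forever, and yet it is not clear that the whole group is ever in one place. This paper studies that question for mobile robots.

Recurrent tasks of this kind are usually handled with a discrete layer. Guo, Tumova and Dimarogonas \cite{GTD} use a protocol that switches agents between an active and a passive mode. Kantaros, Guo and Zavlanos \cite{KGZ} synthesize plans under which teams meet infinitely often. The Motivation Dynamics framework of Reverdy and Koditschek \cite{RK}, developed further in \cite{TR19,RVK}, replaces the discrete layer by a smooth system built on a pitchfork bifurcation. Those papers concern a single agent and its limit cycles. Related decision dynamics have recently been applied to deconfliction \cite{SSL} and spatial task allocation \cite{TPB}.

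The closest work to ours is that of Thompson and Reverdy \cite{TR}, who extended Motivation Dynamics to $N$ agents. Each agent has a decision rate $\sigma_k$ and a value rate $\lambda_k$. The goal is the temporal specification
\begin{center}
always eventually rendezvous, and always eventually visit the designated site.
\end{center}
For identical agents on a regular polygon, they prove that the deadlock equilibrium is unstable when $\sigma$ is large, and for $N=3$ they observe approximate rendezvous numerically. Their recurrence theorem assumes the existence of an attractor. It says that on this attractor the spread of the team comes back near its earlier values, but it does not bound those values. They ask about incomplete graphs, noise and delays.

The main contribution of this paper is to prove the specification for this controller from almost every initial state, and to show how it depends on the agents' time scales. We add no clock, message or state variable. Positions range over a compact convex workspace.

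Theorem \ref{thm:staggered} treats any number of agents, any distinct sites and any strongly connected directed graph, with small noise. If decisions are fast and the value rates are small and grow geometrically along a suitable ordering of the agents, then the specification holds to any prescribed precision.

Theorem \ref{thm:four} shows that some condition on the rates is needed. For four identical agents with slow values on certain tetrahedra, with the complete graph and no noise, an open set of trajectories never meets after a transient. This happens for arbitrarily large $\sigma$, so breaking deadlock does not imply rendezvous.

Theorem \ref{thm:three} returns to the equilateral triangle simulated in \cite{TR}, with slow values and fast decisions. There, agents that take turns are each away exactly one third of the time, so their absences must tile the time axis. As a result, any fixed ratio of rates other than $1:1:1$ and $1:1:2$ gives the specification to any precision. For identical agents with $\sigma\lambda$ large, we prove that the mean distance to the centroid recurrently falls below one quarter of the circumradius. Both statements hold from almost every initial state.

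Several ideas are borrowed. Lemma \ref{lem:volume} is a global form of the trace computation in \cite{TR}, and it follows the density approach to almost global properties \cite{Ra,PR}. The nesting of intervals in Section \ref{sec:staggered} is a classical device for lacunary sequences \cite{Kh}. The Fourier step in Theorem \ref{thm:three} is the Mirsky--Newman argument for exact covering systems. That unequal oscillators can coordinate when equal ones cannot is known in other models \cite{NM}.

\section{Preliminaries}

Fix $N\ge2$, a compact convex workspace $\mathcal B\subset\R^d$ with nonempty interior, and distinct sites $x_1^*,\dots,x_N^*\in\mathcal B$. The communication graph is given by a row-stochastic matrix $P$ with zero diagonal. We assume that $P$ is irreducible, that is, the graph is strongly connected. Agent $k$ receives
\[
\bar x_k=(1-\nu)\sum_jP_{kj}x_j+\nu\zeta_k(t),
\]
where $\nu\in[0,1]$ is the noise level and $\zeta_k$ is an arbitrary continuous signal with values in $\mathcal B$. With $\gamma=(N-1)/N$, the costs of the two tasks are
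\[
\vphi_{k,1}=\tfrac12\|x_k-x_k^*\|^2,\qquad \vphi_{k,2}=\tfrac\gamma2\|x_k-\bar x_k\|^2 .
\]
The position $x_k\in\mathcal B$, motivation $m_k\in(-1,1)$ and value $v_k\in(0,\infty)^2$ obey
\begin{subequations}\label{eq:system}
\begin{align}
\dot x_k&=p_k(x_k^*-x_k)+(1-p_k)\gamma(\bar x_k-x_k),\\
\dot m_k&=\sigma_k(1-m_k^2)(m_k+3\alpha_k),\\
\dot v_k&=\lambda_k(\vphi_k-v_k),
\end{align}
\end{subequations}
where $p_k=(1+m_k)/2$ and $\alpha_k=(v_{k,1}-v_{k,2})/(v_{k,1}+v_{k,2})$. This state space is forward invariant. For $\nu=0$ and the \emph{complete graph}, $P_{kj}=1/(N-1)$ for $j\ne k$, these are exactly the equations of \cite[Section 2]{TR}.

Put $s_k=\operatorname{artanh}m_k$, $S_k=v_{k,1}+v_{k,2}$ and $q_k=v_{k,1}/S_k$. Then
\begin{equation}\label{eq:sq}
\dot s_k=\sigma_k(m_k+6q_k-3),\qquad
|\dot q_k|\le\lambda_k\frac{\vphi_{k,1}+\vphi_{k,2}}{S_k}=\lambda_k+\frac{\dot S_k}{S_k}.
\end{equation}
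Let $C_0$ exceed the maximum of $\vphi_{k,1}+\vphi_{k,2}$ over the workspace. Then $S_k\le C_0$ at all large times.

\subsection{The Specification}

For $X=(x_1,\dots,x_N)$ we use the rendezvous metric of \cite{TR},
\[
D(X)=\frac1N\sum_k\Big\|x_k-\frac1N\sum_jx_j\Big\|.
\]

\begin{definition}
A trajectory has \emph{recurrent $\vep$-rendezvous} if $D(X(t))<\vep$ at arbitrarily large times. It has \emph{recurrent $\vep$-visits} if, for each $k$, $\|x_k(t)-x_k^*\|<\vep$ at arbitrarily large times.
\end{definition}

``Almost every'' refers to Lebesgue measure on initial states. An exceptional set is unavoidable, since the deadlock equilibrium of \cite{TR} exists for all $\sigma_k$ and $\lambda_k$.

We write $\av f=\limsup_{T\to\infty}T^{-1}\int_0^Tf$. The \emph{upper density} of a set $Z$ of times is $\av{\one_Z}$. The small parameter is
\[
\delta=\nu+\max_k\lambda_k+\max_k\sigma_k^{-1},
\]
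and in positive results we take $\delta,\vep\le1$. Distances between configurations are maxima over agents. Unless stated otherwise, constants depend only on $\mathcal B$, $P$ and the sites.

\section{Decisiveness}

We first show that almost every trajectory behaves, most of the time, as if each agent had chosen one task.

\begin{definition}
A trajectory is \emph{decisive} if $\av{\sum_k\sigma_k(1-m_k^2)}\le Nd+2\sum_k\lambda_k$.
\end{definition}

\begin{lemma}\label{lem:volume}
For all parameters and all signals $\zeta_k$, almost every trajectory is decisive.
\end{lemma}

\begin{proof}
In the coordinates $(x,s,v)$ the divergence of \eqref{eq:system} is at least
\[
\sum_k\sigma_k(1-m_k^2)-Nd-2\sum_k\lambda_k .
\]
Let $\mathcal J_n$ be the Jacobian determinant of the solution map from time $0$ to time $n$, and let $\mathcal K$ be a compact set of initial states. Along solutions from $\mathcal K$, the variables $x$ and $v$ are bounded and $|\dot s_k|\le4\sigma_k$. The volume $\int_{\mathcal K}\mathcal J_n$ of the image is therefore at most a multiple of $n^N$. Hence $\sum_nn^{-N-2}\mathcal J_n$ is finite almost everywhere on $\mathcal K$. At such points $\limsup n^{-1}\ln\mathcal J_n\le0$, and Liouville's formula gives the claim.
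\end{proof}

To each agent we attach a mode $h_k(t)\in\{0,1\}$, used only in the analysis. Initially $h_k=1$ if and only if $m_k\ge0$. The mode switches from $1$ to $0$ when $m_k$ reaches $-1/2$ (a \emph{departure}), and from $0$ to $1$ when $m_k$ reaches $1/2$ (a \emph{return}). We say that the agent is \emph{home} if $h_k=1$ and \emph{away} otherwise. Its \emph{active} task is task 1 when it is home and task 2 when it is away. Since $(2h_k-1)m_k\ge-1/2$,
\begin{equation}\label{eq:ph}
|p_k-h_k|\le1-m_k^2 .
\end{equation}

\begin{lemma}\label{lem:switch}
At the last time before a departure at which $m_k=1/2$, we have $q_k\le5/12$. At the last time before a return at which $m_k=-1/2$, we have $q_k\ge7/12$. Along any trajectory, agent $k$ switches at most $6\lambda_kT+o(T)$ times in $[0,T]$.
\end{lemma}

\begin{proof}
The first two statements follow from the sign of $\dot s_k$ in \eqref{eq:sq}. So every switch after the second adds at least $1/6$ to the variation of $q_k$. By \eqref{eq:sq}, this variation is at most $\lambda_kT+\ln(S_k(T)/S_k(0))$, and $S_k$ is bounded above.
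\end{proof}

Let $H(t)=\{k:h_k(t)=1\}$. Setting $p_k=h_k$ and $\nu=0$ in the position equation gives the \emph{frozen system}. Its equilibria form the set
\[
\mathcal E_H=\{X:\ x_k=x_k^*\text{ for }k\in H,\quad x_k=(PX)_k\text{ for }k\notin H\}.
\]
Because $P$ is irreducible, its eigenvalue $1$ is simple and its proper principal submatrices have spectral radius less than $1$. Thus $\mathcal E_H$ attracts the frozen system exponentially, and for $H\neq\emptyset$ it is a single point $X^H$. If $|H|\le1$, all agents coincide at every point of $\mathcal E_H$.

Define the \emph{defect}
\[
\Delta(t)=\operatorname{dist}(X(t),\mathcal E_{H(t)})+\nu+\sum_k(1-m_k^2).
\]
The cost of each active task is $O(\Delta)$, and
\begin{equation}\label{eq:two}
\Delta<\vep/2\ \text{ and }\ D\ge\vep\quad\Longrightarrow\quad|H|\ge2 .
\end{equation}

\begin{lemma}\label{lem:track}
Along a decisive trajectory, $\av\Delta=O(\delta)$. More precisely, let $t_*$ be the time of the latest switch of any agent, or $0$ if there has been none. There are constants $C,\kappa>0$ and a bounded function $\Delta_1\ge\sum_k(1-m_k^2)$ with
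\[
\Delta(t)\le Ce^{-\kappa(t-t_*)}+\Delta_1(t),\qquad\av{\Delta_1}=O\big(\nu+\max_k\sigma_k^{-1}\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:ph}, the position equation differs from the frozen system by $O(f)$, where $f=\nu+\sum_k(1-m_k^2)$. Variation of constants gives the inequality with $\Delta_1(t)=f(t)+C\int_0^te^{-\kappa(t-u)}f(u)\,du$. Decisiveness bounds $\av{\Delta_1}$. Each switch adds at most $C/\kappa$ to the integral of the exponential term, so Lemma \ref{lem:switch} gives $\av\Delta=O(\delta)$.
\end{proof}

This already proves the individual half of the specification, for any ratios between the rates.

\begin{lemma}\label{lem:visit}
If $\delta/\vep^3$ is small enough, every decisive trajectory has recurrent $\vep$-visits.
\end{lemma}

\begin{proof}
Suppose that $\|x_k-x_k^*\|\ge\vep$ at all large times. Then $h_k=1$ forces $\Delta\ge\vep$, so $\vphi_{k,2}=O(\Delta/\vep)$ in both modes. Eventually $v_{k,1}\ge\vep^2/4$. Therefore
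\[
\av{1-q_k}\le4\vep^{-2}\av{v_{k,2}}=4\vep^{-2}\av{\vphi_{k,2}}=O(\delta/\vep^3).
\]
Since $\dot s_k\ge\sigma_k(2-6(1-q_k))$, we get $s_k\to+\infty$. So eventually $h_k=1$ and $\Delta\ge\vep$, contrary to Lemma \ref{lem:track}.
\end{proof}

The variable $s_k$ is an integrator, and it can wind up while both values are small. The next lemma shows that an agent whose values are rarely small alternates on its own time scale.

\begin{lemma}\label{lem:dwell}
Let $0<c\le C_0$, and set $L_0=2+6C_0/c$, $L=4L_0+9$ and $\ell=c/(18C_0)$. Along a decisive trajectory, each of the following fails only on a set of times $t$ of upper density $O(\delta+\av{\one_{S_k<c}})$, with a constant that also depends on $c$.
\begin{enumerate}
\item[(i)] Agent $k$ switches in $[t-L_0/\lambda_k,t]$.
\item[(ii)] The window $[t,t+L/\lambda_k]$ contains an interval of length $\ell/\lambda_k$ on which $m_k<1/2$.
\end{enumerate}
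\end{lemma}

\begin{proof}
Measure time in units of $1/\lambda_k$, drop the index $k$, and consider only large times.

(i) Let $I$ be an interval of length $b$ that starts at a switch and has no switch in its interior. Let $v^a$ and $\vphi^a$ be the value and cost of the active task. Across $I$, the quantity $(2h-1)s$ falls by at most $\ln3$. Its derivative is at most $(\sigma/\lambda)(6v^a/S-2)$, and $\lambda\le\sigma$. Hence $b\le1+3\int_Iv^a/S$. Now $v^a/S\le v^a/c+\one_{S<c}$ and $\int_Iv^a\le C_0+\int_I\vphi^a$, so
\[
b\le\frac{L_0}2+3\int_If,\qquad f=\frac{\vphi^a}c+\one_{S<c}.
\]
If $b\ge L_0$, then $b\le6\int_If$. So (i) fails on a set of upper density at most $6\av f$, and Lemma \ref{lem:track} bounds $\av{\vphi^a}$. If the switches stop altogether, the same computation with another additive constant gives $\av f\ge1/3$, and the bound is trivial.

(ii) Let $Z$ be the set where $S<c$ or (i) fails. By Markov's inequality, it suffices to treat windows in which $Z$ has measure less than $1$. Write such a window as $[0,L]$. Every unit subinterval has a point outside $Z$. Since $S'\ge-S$, we have $S\ge c/3$ on $[1,L]$, and there $|q'|\le3C_0/c$.

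Every subinterval of length $L_0+1$ contains a switch, so $[1,L]$ contains at least four. Some departure in $[1,L]$ is therefore preceded and followed by returns in $[1,L]$. On the component of $\{m<1/2\}$ around this departure, $q$ varies by at least $1/6$ by Lemma \ref{lem:switch}. The component has length at least $\ell$.
\end{proof}

\section{The Staggered Case}\label{sec:staggered}

Label the agents so that
\begin{equation}\label{eq:order}
x_k^*\notin\operatorname{conv}\{x_1^*,\dots,x_{k-1}^*\}\qquad(2\le k\le N).
\end{equation}
Lexicographic order of the sites always has this property. If the sites are the vertices of a convex polytope, every order does.

\begin{theorem}\label{thm:staggered}
Let the graph be strongly connected and let the sites satisfy \eqref{eq:order}. There are constants $R>1$ and $c_*>0$, depending only on $\mathcal B$, $P$ and the sites, with the following property. Let $0<\vep\le1$, and suppose that
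\[
\lambda_{k+1}\ge R\lambda_k\quad(1\le k<N),\qquad\nu+\max_k\lambda_k+\max_k\sigma_k^{-1}\le c_*\vep^3 .
\]
Then, for every choice of the signals $\zeta_k$, almost every trajectory of \eqref{eq:system} has recurrent $\vep$-visits and recurrent $\vep$-rendezvous. Moreover, the times at which $D<\vep$ have upper density at least $c_*$.
\end{theorem}

The proof runs from the fastest agent to the slowest. The faster agents are often away together. This keeps the two tasks of the next agent in conflict, so it alternates as well, and its absences are long enough to contain theirs.

\begin{proof}
Take a decisive trajectory. Lemma \ref{lem:visit} gives the visits. Put
\[
\eta=\delta/\vep+\av{\one_{D<\vep}}.
\]
Call a set of times \emph{rare} if its upper density is $O(\eta)$, with a constant independent of $\vep$, the parameters and the trajectory. The sets $\{D<\vep\}$ and $\{\Delta\ge\vep/2\}$ are rare. We will repeatedly use Markov's inequality in the following form. If $Z$ is rare and $\theta>0$ is a constant, then
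\[
\{t:\ |Z\cap[t,t+T]|\ge\theta T\}
\]
is rare, uniformly in $T>0$.

Let $E_k=\{t:\ m_j(t)<1/2\text{ for all }j\ge k\}$, so that $E_{N+1}$ contains all times. We first show that, for some constant $c_0>0$,
\begin{equation}\label{eq:conflict}
\vphi_{k,1}+\vphi_{k,2}\ge c_0\quad\text{on $E_{k+1}$, apart from a rare set.}
\end{equation}
Consider a time in $E_{k+1}$ with $\Delta<\vep/2$ and $D\ge\vep$. Then $m_j<-1/2$ for $j>k$, so $H\subset\{1,\dots,k\}$. By \eqref{eq:two}, $|H|\ge2$.

Start the Markov chain $P$ at $k$, and let $\pi$ be the law of the first state in $H$ that it visits at a positive time. Then $(PX^H)_k=\sum_{j\in H}\pi_jx_j^*$. By irreducibility, $\pi$ is not concentrated on $k$. So \eqref{eq:order} gives $(PX^H)_k\ne x_k^*$, and the two noise-free costs of agent $k$ cannot both vanish at $X^H$. There are finitely many sets $H$, and the actual costs differ from these by $O(\Delta)$. This proves \eqref{eq:conflict}.

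We now prove the following by downward induction on $k$.
\begin{quote}
$(\mathrm I_k)$ There are constants $L_k,\beta_k>0$ and a rare set $Z_k$ such that, for $t\notin Z_k$, the set $E_k$ fills at least a fraction $\beta_k$ of $[t,t+T_k]$, where $T_k=L_k/\lambda_k$.
\end{quote}
To start, take $\beta_{N+1}=1$, $Z_{N+1}=\emptyset$, and $T_{N+1}$ as small as needed.

Assume $(\mathrm I_{k+1})$. If $I$ is an interval with $|I|\ge2T_{k+1}$ and $|Z_{k+1}\cap I|\le|I|/4$, then averaging over the windows that start in the first half of $I$ gives
\begin{equation}\label{eq:fill}
|E_{k+1}\cap I|\ge\beta_{k+1}|I|/4 .
\end{equation}
Suppose that $1/\lambda_k\ge2T_{k+1}$, and apply this to $I=[t-1/\lambda_k,t]$. With \eqref{eq:conflict} and Markov's inequality we obtain, outside a rare set,
\[
S_k(t)\ge\frac{\lambda_k}3\int_I(\vphi_{k,1}+\vphi_{k,2})\ge\frac{c_0\beta_{k+1}}{24}.
\]
Use this lower bound as $c$ in Lemma \ref{lem:dwell}, and call the resulting constants $L_k$ and $\ell_k<1$. For $t$ outside a rare set, the window $[t,t+L_k/\lambda_k]$ contains an interval $I$ of length $\ell_k/\lambda_k$ on which $m_k<1/2$. After discarding another rare set, $Z_{k+1}$ has measure at most $|I|/4$ in the whole window. If $\ell_k/\lambda_k\ge2T_{k+1}$, then \eqref{eq:fill} gives $(\mathrm I_k)$ with $\beta_k=\beta_{k+1}\ell_k/(4L_k)$.

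None of these constants depends on the rates. So all the requirements on $T_{k+1}$ hold if $R\ge\max_{k<N}2L_{k+1}/\ell_k$.

Finally, $E_1$ is rare by \eqref{eq:two}. Hence the set of $t$ for which $E_1$ fills a fraction $\beta_1$ of $[t,t+T_1]$ is rare. By $(\mathrm I_1)$ its complement is rare too. Thus $\eta$ is bounded below by a positive constant. Taking $c_*$ to be at most half of this constant gives $\av{\one_{D<\vep}}\ge c_*$.
\end{proof}

By Fubini's theorem, the result also holds almost surely for random signals $\zeta_k$ that are independent of the initial state.

\section{The Symmetric Case}

From now on the graph is complete and $\nu=0$. In the configuration $X^H$, the away agents sit at the mean $c_H$ of the sites of the home agents. Therefore
\begin{equation}\label{eq:costs}
2\vphi_k(X^H)=\begin{cases}\big(\|x_k^*-c_H\|^2,\ 0\big),&k\notin H,\\[2pt]
\big(0,\ \frac N{N-1}\|x_k^*-c_H\|^2\big),&k\in H.\end{cases}
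\end{equation}

\subsection{Four Agents That Take Turns}

We raise and lower alternate corners of a square:
\begin{equation}\label{eq:sites}
x_k^*=\big(\cos\tfrac{k\pi}2,\ \sin\tfrac{k\pi}2,\ (-1)^kz\big),\qquad k=1,\dots,4 .
\end{equation}
The cyclic shift of the labels is still induced by an isometry. We call $\{1,3\}$ and $\{2,4\}$ the \emph{pairs}.

In the slow time $\tau=\lambda_1t$, the variable $W_k=\lambda_1s_k/(6\sigma_k)$ satisfies $W_k'=q_k-\frac23+\frac13p_k$. For equal rates this suggests the \emph{relay system}
\begin{equation}\label{eq:relay}
W_k'=q_k-\tfrac23+\tfrac13h_k,\qquad v_k'=\vphi_k(X^H)-v_k,\qquad h_k=\one_{W_k>0}.
\end{equation}
We look for a motion made of \emph{handoffs}. At handoff $n$, agent $n-2$ returns, and after a gap $g_n$ its partner $n$ departs. Labels are taken modulo $4$.

\begin{lemma}\label{lem:relay}
If $z$ is smaller than $\sqrt{11/2}$ and sufficiently close to it, then \eqref{eq:relay} has an asymptotically stable periodic orbit of this kind. Its gaps are positive, and its switches are transversal and occur at distinct times.
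\end{lemma}

\begin{proof}
\emph{Costs.} When one agent of each pair is home, the nonzero entries in \eqref{eq:costs} are $z^2+\frac52$ for away agents and $\frac43(z^2+\frac12)$ for home agents. During a gap a single agent is away. The entries are then $\frac{16}9(1+z^2)$ for that agent, $\frac4{27}(4+16z^2)$ for its partner, and $\frac4{27}(10+4z^2)$ for the pair making the handoff.

A common rescaling of costs and values changes nothing. We write these five numbers as
\[
1,\quad1-\eta,\quad1+j_a,\quad1-\eta+j_h,\quad1-\eta-J,\qquad\text{where }\eta=\frac{11-2z^2}{6z^2+15}.
\]
At $\eta=0$ we have $(j_a,j_h,J)=(12,19,11)/27$.

\emph{One agent.} Between two switches of an agent, let $y_1$ be the value of its active task and $y_2$ the other value. Then $y_1'=-y_1$ and $y_2'=1+f-y_2$, where $f$ is the excess cost. The interval ends when the integral of $y_1/(y_1+y_2)-\frac13$ returns to zero. For $f=0$ there is a periodic motion whose intervals all have length $T$, with
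\[
y_1=\frac{e^{-\tau}}{1+E},\qquad y_2=1-y_1,\qquad E=e^{-T},\qquad\tanh\frac T2=\frac T3 .
\]
Here $T\approx2.5757$ and $E\approx0.0761$. The switches are transversal because $y_1(T)<\frac13$.

We linearize about this motion. Let $f_i$ be the excess cost in the $i$th interval, $l_i$ the change in its length, and $u_i$ the change in $y_1-y_2$ at its start. With
\[
\mu(\tau)=\frac{3E}{1-2E}\sinh(T-\tau),
\]
direct integration gives
\[
l_i=\mu(0)u_i-\int_0^T\mu f_i,\qquad u_{i+1}=-Eu_i+\frac{2E}{1+E}l_i+\int_0^Te^{\tau-T}f_i .
\]
Since $\mu(0)e^{\tau-T}-E\mu(\tau)=\mu(T-\tau)$, eliminating $u_i$ yields
\begin{equation}\label{eq:response}
l_{i+1}=\beta l_i+\int_0^T\mu(T-\tau)f_i-\int_0^T\mu(\tau)f_{i+1},\qquad\beta=\frac{2E\mu(0)}{1+E}-E .
\end{equation}
Numerically, $\mu(0)\approx1.759$, $\mu(T/2)\approx0.451$ and $\beta\approx0.173$.

\emph{The return map.} Let $\Pi_\eta$ take the state at one departure to the state at the next, followed by the cyclic relabeling. We extend it to negative gaps by running the flow with three home agents backward. By transversality, it is then smooth in the state and in $\eta$.

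For $\eta=0$ there is a family of motions with all gaps zero. Each agent follows the periodic motion above, partners are in antiphase, and the time from handoff $n$ to handoff $n+1$ is $t_n=T/2+(-1)^n\vartheta$. These motions form a curve on which $\Pi_0$ acts as $\vartheta\mapsto-\vartheta$.

Linearize about one of them, in both the state and $\eta$. Let $a_n$ and $b_n$ be the changes in the lengths of the away and home intervals that begin at handoff $n$. To first order, a gap acts as an impulse in $f$. Writing $\bar\mu=\int_0^T\mu$ and using $\mu(T)=0$, we get from \eqref{eq:response}
\begin{equation}\label{eq:linear}
\begin{aligned}
a_n&=\beta b_{n-2}-J\mu(0)g_n+j_h\mu(T-t_n)g_{n-1}-j_a\mu(t_n)g_{n+1}-\eta\bar\mu,\\
b_n&=\beta a_{n-2}+J\mu(0)g_n+j_a\mu(T-t_n)g_{n-1}-j_h\mu(t_n)g_{n+1}+\eta\bar\mu .
\end{aligned}
\end{equation}
A home interval consists of the partner's away interval and two gaps, so $b_n-a_n=g_n+g_{n+2}$.

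At $\vartheta=0$, subtracting the equations in \eqref{eq:linear} gives a scalar recursion for $g_n$. Its forcing is $2\eta\bar\mu$, and its characteristic polynomial is
\begin{align*}
\mathsf p(w)&=(w^2+1)(w^2+\beta)-2J\mu(0)w^2+(j_h-j_a)\mu(T/2)(w^3+w)\\
&\approx w^4+0.117w^3-0.261w^2+0.117w+0.173 .
\end{align*}
The absolute values of the four lower coefficients sum to less than $0.7$. So all roots lie in the open unit disc, and $\mathsf p(1)>0$.

Without forcing, $g_n$ therefore decays exponentially. So do $a_n$ and $b_n$, because $|\beta|<1$. The value equations forget their past exponentially. Hence every solution of the unforced linearization approaches the tangent to the curve exponentially. Thus the derivative of $\Pi_0$ at $\vartheta=0$ has the simple eigenvalue $-1$, and its other eigenvalues lie in the open unit disc.

The implicit function theorem now gives a fixed point of $\Pi_\eta$. Its gap is $2\eta\bar\mu/\mathsf p(1)+O(\eta^2)$. This is positive for small $\eta>0$, so the fixed point represents a true orbit of \eqref{eq:relay}.

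\emph{The critical eigenvalue.} By the center manifold theorem for maps with a parameter \cite[Chapter 5]{Ku}, the curve continues to a $C^3$ family of locally invariant curves containing the fixed points. Since $\Pi_0^2$ is the identity on the original curve, $\Pi_\eta^2$ acts on the family as
\[
\vartheta\mapsto\vartheta+\eta F(\vartheta,\eta).
\]
Differentiating these orbits in $\eta$ at $\eta=0$ gives a $2$-periodic solution of \eqref{eq:linear}, with $\eta$ replaced by $1$. It depends continuously on $\vartheta$, and at $\vartheta=0$ it has $g_0=g_1=2\bar\mu/\mathsf p(1)>0$. Adding the two equations gives
\[
(1-\beta)(a_n+b_n)=(j_a+j_h)\big(\mu(T-t_n)-\mu(t_n)\big)g_{n+1}.
\]
The time between successive handoffs of a pair changes by $(a_n+b_n)/2$. The drift of $\vartheta$ is this quantity for odd $n$ minus the same quantity for even $n$:
\[
F(\vartheta,0)=\frac{j_a+j_h}{2(1-\beta)}\Big(\mu\big(\tfrac T2+\vartheta\big)-\mu\big(\tfrac T2-\vartheta\big)\Big)(g_0+g_1).
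\]
As $\mu'<0$, we have $\partial_\vartheta F(0,0)<0$. The remaining multiplier of $\Pi_\eta^2$ is $1+\eta\,\partial_\vartheta F(0,0)+o(\eta)$, which lies in $(0,1)$ for small $\eta>0$.
\end{proof}

\begin{theorem}\label{thm:four}
Take the complete graph, $\nu=0$, and the sites \eqref{eq:sites} in $\R^3$, with $z$ as in Lemma \ref{lem:relay}. There is $\delta_0>0$ such that the following holds whenever $\lambda_k$, $\lambda_k/\sigma_k$ and $|\lambda_k/\lambda_1-1|$ are at most $\delta_0$ for all $k$. From a nonempty open set of initial states, every agent switches infinitely often, but $D(X(t))>1$ at all large times.
\end{theorem}

\begin{proof}
Choose a small compact neighborhood $\mathcal U$ of the relay orbit in $(W,v)$-space. Choose $\tau_1>0$ so that the relay flow at time $\tau_1$ maps $\mathcal U$ into its interior.

Consider solutions of \eqref{eq:system} starting in $\mathcal B^4\times\mathcal U$, and let $\delta_0\to0$. The functions $(W,v)$ are uniformly Lipschitz in $\tau$, so they have locally uniform subsequential limits. Where no component of the limiting $W$ vanishes, $p_k\to\one_{W_k>0}$. There $X\to X^H$, because the frozen system is exponentially stable and $\lambda_1\to0$. Near the orbit, a zero of $W_k$ has $q_k<\frac13$ or $q_k>\frac23$. It is therefore crossed in a definite direction, at a speed bounded below, whatever the value of $p_k$. So every limit is the relay solution with the limiting initial state. By compactness, the convergence on $[0,2\tau_1]$ is uniform in the initial state.

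For small $\delta_0$, the flow of \eqref{eq:system} at slow time $\tau_1$ thus maps $\mathcal B^4\times\mathcal U$ into itself. Solutions from this set follow the relay cycle forever. The gaps are positive, so at each moment each pair has a member whose $W_k$ has stayed above a fixed positive level for a fixed slow time. That agent is within $o(1)$ of its site. Two agents are then at distance at least $2z-o(1)>4$, and so $D>1$.
\end{proof}

The theorem includes identical agents with a fixed small $\lambda$ and arbitrarily large $\sigma$. For the same sites, Theorem \ref{thm:staggered} shows that staggering the rates restores the specification.

\subsection{Three Agents}

Now take three sites equally spaced on the unit circle. By \eqref{eq:costs}, when exactly one agent is away its first cost is $A=9/8$, and the second cost of each home agent is $B=9/16$. When all three are home, the second cost is $\frac43B$. The relation $A=2B$ makes this case borderline. Lemma \ref{lem:cycle} in the appendix shows that an agent facing the costs $A$ and $B$ is away exactly one third of the time.

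\begin{theorem}\label{thm:three}
Take these three sites, the complete graph and $\nu=0$. Fix $1=\omega_1\le\omega_2\le\omega_3$, and let $\lambda_k=\omega_k\lambda$ and $\sigma_k=\sigma$. For every $\vep>0$ there is $\delta_0>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $(\omega_2,\omega_3)$ is neither $(1,1)$ nor $(1,2)$, and $\lambda,\sigma^{-1}\le\delta_0$, then almost every trajectory has recurrent $\vep$-visits and recurrent $\vep$-rendezvous.
\item[(b)] If $\omega_2=\omega_3=1$ and $\lambda,(\sigma\lambda)^{-1}\le\delta_0$, then almost every trajectory has recurrent $\vep$-visits and recurrent $\frac14$-rendezvous.
\end{enumerate}
\end{theorem}

For comparison, $D=1$ when the agents are at their sites, and $D\approx0.44$ at deadlock.

\begin{proof}
Lemma \ref{lem:visit} gives the visits. For the rendezvous claim, set $\vep=\frac14$ in case (b). If the claim fails, there is a sequence of parameters with $\delta_0\to0$, each having a decisive trajectory with $D\ge\vep$ at all large times. Limits below refer to this sequence. Constants may depend on $\vep$ and the $\omega_k$, and pointwise estimates are asserted for large times only.

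\emph{Step 1: bounds.} The largest distance from an agent to the triangle is nonincreasing. By \eqref{eq:two} it is at most $\Delta$ whenever $\Delta<\vep/2$, so it is eventually $O(\delta)$. If all agents are in the triangle and both costs of agent $k$ vanish, then all agents are at the vertex $x_k^*$. By compactness, $D\ge\vep$ therefore keeps $\vphi_{k,1}+\vphi_{k,2}$ above a positive constant.

After moving the time origin, we have $c\le S_k\le C_0$ for a constant $c>0$. In the slow time $\tau=\lambda t$, each $q_k$ is then uniformly Lipschitz. By Lemma \ref{lem:switch} there are $O(1)$ switches per unit of slow time.

Let $Z$ be the set where Lemma \ref{lem:dwell}(i) fails for some agent. Its upper density is $O(\delta)$. Choose times $t_n\to\infty$ outside $Z$, and let $\M f$ be the limit of $t_n^{-1}\int_0^{t_n}f$ along a fixed free ultrafilter. For bounded $f$ put
\[
\hat f(\tau)=\int_0^\infty e^{-|\tau-u|/2}f(u)\,du,\qquad\text{so that }\M\hat f=4\M f .
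\]

\emph{Step 2: a balance law.} Consider one agent, drop its index, and use its own slow time $\lambda_kt$. Set
\[
U=v_1/A,\qquad V=v_2/B,\qquad\rho=U+V,\qquad r=2U+V,
\]
so that $q=2U/r$. Define the excess costs $\xi=(\vphi_1/A-(1-h),\ \vphi_2/B-h)$. Then
\[
U'=1-h+\xi_1-U,\qquad V'=h+\xi_2-V .
\]
Let
\[
\psi=(1-h)(1-q)-\frac{hq}2,\qquad G(\tau)=\int_0^\infty e^{-u}\frac\psi\rho(\tau+u)\,du,\qquad K=\Big(G-\frac{1-q}\rho,\ G+\frac q{2\rho}\Big).
\]
Using $G'=G-\psi/\rho$, differentiation gives the exact identity
\begin{equation}\label{eq:identity}
\Big(\ln\frac r\rho-(\rho-1)G\Big)'=\psi-K\cdot\xi .
\end{equation}
The function on the left is bounded, so $\M\psi=\M(K\cdot\xi)$.

On the other hand, for $W=\lambda_ks/(6\sigma)$, equations \eqref{eq:sq} and \eqref{eq:ph} give
\[
\psi=\tfrac13-\tfrac12h-(1-\tfrac12h)W'+O(1-m^2).
\]
The function $(1-\frac12h)W$ jumps by $O(\lambda/\sigma)$ at each switch, and it is bounded at the times $t_n$. Hence $\M\psi=\frac13-\frac12\M h+O(1/\sigma)$. Summing over the agents, we obtain
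\begin{equation}\label{eq:balance}
\M\Psi=O(1/\sigma),\qquad\Psi=\frac{|H|}2-1+\sum_kK_k\cdot\xi_k .
\end{equation}

\emph{Step 3: all three agents are rarely home.} Let $\Gamma=\one_{|H|=3}$. By \eqref{eq:two}, $\xi_k=(0,\Gamma/3)+O(\Delta)$. Since $\rho'=1-\rho+\xi_1+\xi_2$, it follows that $\rho\ge1-O(\hat\Delta+\lambda)$. As $\psi\ge-q/2$, the second component of $K$ is at least
\[
\frac q{2\rho}-\frac12\int_0^\infty e^{-u}q(\tau+u)\,du-O(\hat\Delta+\lambda).
\]
The first two terms sum to at least $-\frac12+c_1$ for a constant $c_1>0$. If $q\ge\frac12$, this holds because $\rho$ is bounded. If $q<\frac12$, it holds because $q$ is Lipschitz and at most $1$. Therefore
\begin{equation}\label{eq:lower}
\Psi\ge\big(c_1-O(\hat\Delta+\lambda)\big)\Gamma-O(\Delta).
\end{equation}
Together with \eqref{eq:balance}, this gives $\M\Gamma=O(\delta)$.

\emph{Step 4: tiling.} Let $Q=\hat\Delta+\hat\Gamma+\hat\one_Z$, and in case (b) add $\hat\Delta_1/\lambda$ to $Q$. Then $\M Q\to0$. Choose one large time on each trajectory, and call the resulting sequence \emph{typical} if $Q\to0$ along it. Such sequences exist. Center the trajectories at these times, and pass to a subsequence along which the values and switching times converge locally in slow time.

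Two consecutive switches of one agent cannot merge in the limit. Indeed, the slow time spent with $|m_k|\le\frac12$ tends to zero locally, so by Lemma \ref{lem:switch} a merger would make $q_k$ change by $\frac16$ in vanishing time. Since $\hat\one_Z\to0$, the limiting intervals between switches have bounded length.

In the limit, $|H|=2$ and $\xi_k=0$ almost everywhere. Since $W\to0$ at switches, the active value divided by $S_k$ has mean $\frac13$ on each interval between switches. Lemma \ref{lem:cycle} now applies. Agent $k$ has period $3T_0/\omega_k$, and it is away during one interval of length $T_0/\omega_k$ per period.

The three functions $1-h_k$ sum to $1$. The first has a nonzero Fourier coefficient at its fundamental frequency, and a faster agent has no component at that frequency. Hence $\omega_2=1$. Then $1-h_3=h_1+h_2-1$ has period $3T_0$ and is supported on one or two intervals per period. So $\omega_3\in\{1,2\}$. This is a contradiction in case (a).

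\emph{Step 5: identical agents.} In case (b) we examine \eqref{eq:balance} at order $\lambda$. Let
\[
Y(\tau)=\frac1\lambda\int_0^\infty e^{-|u-\tau|}\Psi(u)\,du,\qquad\text{so that }\M Y=O\big((\sigma\lambda)^{-1}\big)\to0 .
\]
By Lemma \ref{lem:track}, the integral of $\Delta$ over a unit slow interval exceeds that of $\Delta_1$ by at most $O(\lambda)$. So \eqref{eq:lower} gives $\Psi\ge-O(\Delta+\hat\Delta_1)$. Consequently, for each $n\ge0$, any part of the region $|u-\tau|\ge n$ contributes at least $-O(e^{-n}+Q)$ to $Y$. In particular $Y\ge-O(1+Q)$.

Along a typical sequence, the limit in Step 4 consists of handoffs spaced $T_0<2$ apart. At each, one agent $\mathrm R$ returns, one agent $\mathrm L$ departs, and the third agent $\mathrm M$ is in the middle of its home interval. Before passing to the limit, let $g$ be the departure time of $\mathrm L$ minus the return time of $\mathrm R$, measured in the original time $t$. Then $\lambda g\to0$.

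Define the \emph{ideal handoff} to be the motion that rests at $X^H$ until the first of these two switches and then follows the frozen systems. Cut the time axis near the midpoints between handoffs. Since $\hat\Delta_1/\lambda\to0$, the integral $\int\Delta_1\,dt$ over each piece tends to zero, and the cuts can be placed where $\Delta\to0$. Each piece has two switches, and the frozen systems are exponentially stable. So the difference between $X$ and the ideal handoff tends to zero on the piece, both uniformly and in $L^1(dt)$.

By Lemma \ref{lem:handoff}, $D\ge\frac14$ forces $g\ge-3\ln\frac73$ far enough along the sequence. Along the ideal handoff, $\xi$ is bounded, vanishes before the first switch, and decays exponentially after the second. The weights $K_k$ converge locally uniformly to their values on the limiting cycle. A handoff at limiting slow time $u$ therefore contributes
\[
e^{-|u|}\Big(\tfrac16\Phi(g)+o(1)(1+|g|)\Big)
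\]
to $Y$, where $\Phi$ is the function in Lemma \ref{lem:handoff}. That lemma gives $\Phi(g)\ge0.7+2\max(g,0)$. Some handoff has $|u|<1$. With the tail bound, we conclude that $\liminf Y\ge0.7/(6e)>0.04$ along every typical sequence.

It follows that there is $Q_0>0$ such that, far enough along the sequence of trajectories, $Q\le Q_0$ implies $Y\ge0.02$ at large times. Combining this with $Y\ge-O(1+Q)$ gives $Y\ge0.02-O(Q)$. This contradicts the fact that $\M Y$ and $\M Q$ both tend to zero.
\end{proof}

\section{Discussion}

The two halves of the specification have different sources. Site visits need only fast decisions, slow values and small noise. Rendezvous also depends on how the agents' time scales relate to one another. Staggered rates produce it on every strongly connected graph, whereas equal rates can allow a stable pattern of taking turns.

Several questions remain. First, the ratio $R$ in Theorem \ref{thm:staggered} can be very large, and the spread of rates that we use is at least exponential in $N$. Theorem \ref{thm:four} shows that a definite spread is sometimes necessary, but we do not know how much.

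Second, we have treated incomplete graphs and bounded noise, but not delays. The obstacle is Lemma \ref{lem:volume}, which uses finite-dimensional volume.

Third, for identical agents on the triangle we have proved precision $\frac14$ and not arbitrary precision. Our results also leave open the ratio $1:1:2$, identical agents on planar polygons with $N\ge4$, and the nature of the attractor seen in \cite{TR} at $\lambda=1$.

\begin{appendices}

\section{The Cycle for $A=2B$}

In this appendix we identify the limiting motion of one agent on the triangle and evaluate the weights $K$ along it.

\begin{lemma}\label{lem:cycle}
Let $h:\R\to\{0,1\}$ have a locally finite set of switches that is unbounded in both directions. Let $U,V$ be bounded solutions of $U'=1-h-U$ and $V'=h-V$, and put $q=2U/(2U+V)$. Suppose that $q$ has mean $\frac13$ on each home interval and $1-q$ has mean $\frac13$ on each away interval. Then the away intervals have length $T_0=-\ln E_0$ and the home intervals have length $2T_0$. Here $E_0\approx0.17682$ is the unique root in $(0,\frac13)$ of
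\begin{equation}\label{eq:E}
E(2+E+E^2)^3=(1+E+2E^2)^3 .
\end{equation}
\end{lemma}

\begin{proof}
Boundedness gives $\rho=1$. So $r=1+U$, and \eqref{eq:identity} gives $(\ln r)'=\psi$. Suppose $r$ goes from $r_0$ to $r_1$ in an away interval and then to $r_2$ in the next home interval. The means of $\psi$ on these intervals are $\frac13$ and $-\frac16$. Their lengths are therefore
\[
\ln\frac{2-r_0}{2-r_1}=3\ln\frac{r_1}{r_0}\qquad\text{and}\qquad\ln\frac{r_1-1}{r_2-1}=6\ln\frac{r_1}{r_2}.
\]
Thus $r^3(2-r)$ agrees at $r_0$ and $r_1$, and $(r-1)/r^6$ agrees at $r_1$ and $r_2$. These functions are unimodal, with maxima at $\frac32$ and $\frac65$. So all departure values lie in $[1,\frac65]$, and $r_0\mapsto r_2$ is a continuous increasing self-map of this interval. A two-sided orbit of such a map is monotone and tends to fixed points in both directions. It remains to show that the fixed point is unique.

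At a fixed point, the home interval is twice as long as the away interval. If the latter has length $-\ln E$, then
\[
r_0=1+\frac{E^2}{1+E+E^2},\qquad r_1=1+\frac1{1+E+E^2},
\]
and $E=(r_0/r_1)^3$ is \eqref{eq:E}. From $r_0\le1.2$ and $r_0^3(2-r_0)=r_1^3(2-r_1)$ we get $r_1>1.7$, so $E<\frac13$. The logarithmic derivative of the ratio of the two sides of \eqref{eq:E} is
\[
\frac1E+\frac{3(1+2E)}{2+E+E^2}-\frac{3(1+4E)}{1+E+2E^2}.
\]
On $(0,\frac13)$ this exceeds $3+\frac32-\frac92=0$, which proves uniqueness. A sign change places the root in $(0.17682,0.17683)$.
\end{proof}

On this cycle, the values of $r$ at departure, at return and in the middle of the home interval are $r_{\rm L}=r_0$, $r_{\rm R}=r_1$ and $r_{\rm M}=1+E_0/(1+E_0+E_0^2)$. Integrating $e^{-u}(\ln r)'$ up to the next switch gives
\begin{align*}
G_{\rm L}&=\frac{2\ln(r_{\rm R}/r_{\rm L})-(r_{\rm R}-r_{\rm L})}{2-r_{\rm L}}+E_0G_{\rm R},\\
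G_{\rm R}&=\frac{\ln(r_{\rm R}/r_{\rm L})-(r_{\rm R}-r_{\rm L})}{r_{\rm R}-1}+E_0^2G_{\rm L},\\
G_{\rm M}&=\frac{\ln(r_{\rm M}/r_{\rm L})-(r_{\rm M}-r_{\rm L})}{r_{\rm M}-1}+E_0G_{\rm L}.
\end{align*}
Numerically, $(r_{\rm L},r_{\rm R},r_{\rm M})\approx(1.02588,\,1.82775,\,1.14637)$ and $(G_{\rm L},G_{\rm R},G_{\rm M})\approx(0.31641,\,-0.26113,\,-0.00854)$. Since $q=2-2/r$, we obtain
\begin{equation}\label{eq:weights}
\begin{aligned}
\mathbf k&:=(K_{{\rm R},1},\,2K_{{\rm R},2},\,2K_{{\rm M},2},\,K_{{\rm L},1},\,2K_{{\rm L},2})\\
&\approx(-0.3554,\ 0.3835,\ 0.2383,\ -0.6331,\ 0.6833),
\end{aligned}
\end{equation}
with an error below $2\cdot10^{-4}$ in each entry.

\section{The Ideal Handoff}

Along an ideal handoff $\xi_{{\rm M},1}=0$, and $|H|/2-1$ has integral $g/2$. If the weights are frozen at \eqref{eq:weights}, then $6\int\Psi\,dt$ equals
\[
\Phi(g)=3g+\mathbf k\cdot I(g),\qquad I(g)=\int\big(6\xi_{{\rm R},1},\,3\xi_{{\rm R},2},\,3\xi_{{\rm M},2},\,6\xi_{{\rm L},1},\,3\xi_{{\rm L},2}\big)\,dt .
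\]

\begin{lemma}\label{lem:handoff}
If $g\le-3\ln\frac73$, the ideal handoff passes through a configuration with $D=\sqrt3/7<\frac14$. If $g\ge-3\ln\frac73$, then $\Phi(g)\ge0.7+2\max(g,0)$.
\end{lemma}

\begin{proof}
Use the side of the triangle as the unit of length. Place the sites of $\rm M$, $\rm R$ and $\rm L$ at $0$, $\mathsf r$ and $\mathsf l$, where $|\mathsf r|=|\mathsf l|=1$ and $\mathsf r\cdot\mathsf l=\frac12$. With $x_c$ the centroid of the agents,
\[
6\xi_{k,1}=8|x_k-x_k^*|^2-6(1-h_k),\qquad3\xi_{k,2}=12|x_k-x_c|^2-3h_k .
\]
Agent $\rm M$ stays at $0$. At time $t\le|g|$ after the first switch,
\[
(x_{\rm R},x_{\rm L})=\begin{cases}\big(\mathsf r+e^{-t}(\frac12\mathsf l-\mathsf r),\ \mathsf l\big),&g\ge0,\\[2pt]
\big(\frac14(3e^{-t/3}-e^{-t})\,\mathsf l,\ \frac14(3e^{-t/3}+e^{-t})\,\mathsf l\big),&g\le0.\end{cases}
\]
In the second case $D=e^{-t/3}/\sqrt3$ in the original units. This proves the first claim.

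At time $t$ after the second switch,
\[
x_{\rm R}=\mathsf r+ye^{-t},\qquad x_{\rm L}=\tfrac12\mathsf r+we^{-2t/3}-ye^{-t},
\]
where the vectors $y$ and $w$ are fixed by continuity. With $\mathsf n=\frac12\mathsf r-\mathsf l$, this last phase contributes to $I$ the vector
\[
\begin{pmatrix}
4|y|^2\\
12\,\mathsf r\cdot y-6\,\mathsf r\cdot w+6|y|^2-\frac{24}5y\cdot w+|w|^2\\
6\,\mathsf r\cdot w+|w|^2\\
24\,\mathsf n\cdot w-16\,\mathsf n\cdot y+4|y|^2-\frac{48}5y\cdot w+6|w|^2\\
6|y|^2-\frac{48}5y\cdot w+4|w|^2
\end{pmatrix}.
\]
Add the phase between the switches and differentiate in $g$. Write $\chi=7e^{-g}-2e^{-2g}\in(0,5]$ for $g\ge0$, and $\theta=e^{g/3}$ for $g\le0$. The result is the following table, in which all decimals are exact.
\[
\begin{array}{c|c|c|c}
&I(0)&I'(g),\ g>0&-I'(g),\ g<0\\\hline
{\rm R},1&3&0&2-5\theta+3\theta^2+\theta^3-\theta^4\\
{\rm R},2&-3.15&1-0.35\chi&0.15\theta+0.6\theta^2+0.9\theta^3-0.9\theta^4\\
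{\rm M},2&-2.25&1+0.25\chi&-3-0.75\theta+1.5\theta^2\\
{\rm L},1&-15.3&0.3\chi&2-4.7\theta+1.2\theta^2-0.2\theta^3+0.2\theta^4\\
{\rm L},2&2.7&1-0.2\chi&0.3(\theta-\theta^2+\theta^3-\theta^4)
\end{array}
\]
With \eqref{eq:weights} we find $\Phi(0)>8.7$. For $g>0$ we have $\Phi'\ge4.3-0.41\chi>2$. For $g<0$ we have $\Phi'\le5.70-4.83\theta+1.45\theta^2$. This last bound is positive, and its integral over $[-3\ln\frac73,0]$ is
\[
17.1\ln\tfrac73-14.49\cdot\tfrac47+2.175\cdot\tfrac{40}{49}<8 .
\]
Hence $\Phi>0.7$ on that interval, which completes the proof.
\end{proof}

\end{appendices}
\end{document}
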